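# Steering Markovian Agents: The Critical Reward Cap and the Optimal Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator can redirect learning agents in a Markov game by paying them additional rewards. Huang et al. (2025) proved that incentive driven mirror descent agents can be steered to within $\varepsilon$ of a goal, under a cap on the additional rewards that diverges as $\varepsilon\to0$. We determine how large the cap and the steering horizon must be. Every game $G$ has an explicit *critical cap* $U^\star(G)\le1$. Above it, one strategy steers all such agents without knowing their dynamics. Below it, steering can fail at every horizon, even when the dynamics are known. For caps above the threshold, we give a horizon bound that is minimax optimal up to an absolute constant. The strategy attaining it needs neither the agents' learning rate nor the quality of their estimates, and it does not identify their model. Our lower bounds also show that the horizon stated by Huang et al. omits a necessary dependence on the number of actions.

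## 1 Introduction

Agents who learn in a game often settle on outcomes that a system designer would like to avoid. In the Stag Hunt, for example, two learners may both end up gathering although both would gain from hunting. A mediator can change this by offering non-negative steering rewards. It has two limited resources: the largest reward $U_{\max}$ it may offer, and the number $T$ of policy updates during which it may intervene.

Huang et al. (2025) formulated this problem for Markovian agents. Their main result (Theorem 4.2, stated formally in their Appendix D.2.2) treats natural policy gradient (NPG) and, more generally, policy mirror descent (PMD). The agents use a learning rate $\alpha$ and possibly biased advantage estimates, whose quality is described by constants $\lambda_{\min}\le\lambda_{\max}$. With $\kappa=\lambda_{\max}/\lambda_{\min}$, the theorem asserts that steering gap $\varepsilon$ is achievable when

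$$
T=\Theta\Big(\kappa^2\log\frac{L\|\tilde\theta-\theta_1\|}{\mu\varepsilon}\Big),\qquad
U_{\max}\ge 2H+\frac{2\lambda_{\min}}{\alpha\lambda_{\max}^2}\Big(1+\frac1\kappa\Big)^T\|\tilde\theta-\theta_1\|. \tag{1}
$$

Here $H$ is the horizon of the game, $L$ is the Lipschitz constant of the goal, and $\mu$ is the strong convexity of the regularizer. The vectors $\theta_1$ and $\tilde\theta$ are the initial and target dual variables.

The cap in (1) grows like $(1/\varepsilon)^{\Theta(\kappa)}$, although the rewards of the game lie in $[0,1]$. For unknown dynamics, their Theorem 4.5 also asks for a finite, identifiable model class. They give no lower bounds. This leads to our question:

> *How large must the cap and the horizon be, and does model uncertainty make either of them larger?*

Our contributions are as follows.

- **The exact cap.** In Sec. 3 we define $U^\star(G)\in[0,1]$. In Sec. 4.1 we prove that it is the threshold for steering in every Markov game $G$. In particular, any cap above $1$ suffices, whatever $H$, $\kappa$ and $\varepsilon$ are. No identifiability condition is needed.
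- **The optimal horizon.** Let $m$ be the largest number of actions of an agent, and let $D$ be the initial dual distance to the target. In Sec. 4.2 we show that
$$
T=O\left(\frac{\sqrt m\,D}{\alpha\lambda_{\min}\,(U_{\max}-U^\star(G))}+\kappa^2m\log\Big(1+\frac{mD}{\mu}\Big)+\kappa^2\log\frac{2L}{\varepsilon}\right)
$$
steps suffice. The strategy, given in Sec. 5, uses only an arbitrarily loose upper bound on $\alpha\lambda_{\max}$, and that bound does not enter $T$.
- **Matching lower bounds.** In Sec. 4.3 we prove that all three terms are necessary for PMD, even with known dynamics, once $\kappa\ge2$, $D\ge4m$ and $\varepsilon\le L/(2m)$ (normalizing $\mu=1$). We also show that, already for NPG, the horizon in (1) cannot hold with a constant independent of $m$.

### 1.1 Closely Related Works

**Steering Learning Dynamics.** The model is that of Huang et al. (2025). From their proof we take the idea of choosing payments that prescribe the agents' advantages, and then contracting in the dual space. B. H. Zhang et al. (2023) introduced steering for no-regret learners. Widmer et al. (2025) and Yorulmaz and Başar (2026) study it in mean-field and incomplete-information games. These works assume regret bounds and measure average behavior, whereas we control the terminal policy. Cancelling the game's own incentives before adding new ones is the "sandboxing" idea from that literature.

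Canyakmaz et al. (2024) combine system identification with model predictive control. Vasileiou et al. (2026) adapt incentives on a slow timescale for unknown equilibrium-seeking dynamics. Closest in spirit to our threshold is the work of H. Zhang et al. (2026). They characterize when a player can control a single continuous-time learner with known, exact dynamics, in terms of a neutralizing strategy. Our threshold concerns capped payments, any number of inexact learners, and Markov games, and it comes with horizon bounds.

**Reward Design and Inexact Gradients.** Wu et al. (2023) study the static problem of making a given policy the unique equilibrium of a zero-sum Markov game. Our formula for $U^\star$ uses the potential-based shaping rewards of Ng et al. (1999). The assumption on the agents resembles the relative-error conditions for biased stochastic gradients (Ajalloeian and Stich, 2020). Scaling steps by observed magnitudes is standard in adaptive and tuning-free optimization (Duchi et al., 2011; Khaled and Jin, 2024). The additional difficulties here are that steps are capped and that the norm measuring the error changes with the policy.

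## 2 Preliminary

**Finite Horizon Markov Game.** A game $G$ has $N$ agents, horizon $H$, a finite state space $\mathcal S$, finite action sets $\mathcal A^n$, and rewards $r^n_h(s,\mathbf a)\in[0,1]$. Let $m=\max_n|\mathcal A^n|\ge2$. We call a triple $i=(n,h,s)$ a *block*. A joint policy $\pi\in\Pi$ assigns a distribution $\pi_i\in\Delta(\mathcal A^n)$ to each block. The uniform policy is denoted by $\nu$.

Given $\pi$, averaging over the other agents' actions leaves agent $n$ with an MDP, whose rewards and transitions we write as $\bar r^n_h(s,a)$ and $\bar P^n_h(\cdot|s,a)$. The vector $A^\pi_{|r}$ lists the advantages $Q-V$ of $\pi^n$ in this MDP, over all blocks and actions. It is linear in $r$ and continuous in $(\pi,r)$.

**Centered Norms.** Throughout, $\|\cdot\|$ is the Euclidean norm. Advantage vectors lie in
$$
\mathcal T_\pi=\{x:\langle\pi_i,x_i\rangle=0\text{ for every block }i\}.
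$$
Define $(C_\pi x)_i=x_i-\langle\pi_i,x_i\rangle\mathbf 1$ and $\|x\|_\pi=\|C_\pi x\|$. This seminorm equals $\|\cdot\|$ on $\mathcal T_\pi$. It vanishes on *block constants*, the vectors that are constant within each block.

**Lemma 2.1.** *For all policies $\pi,\pi'$ and vectors $x$:*

1. *$\|x\|_\nu\le\|x\|$ and $\|x\|_\nu\le\|x\|_\pi\le\sqrt m\,\|x\|_\nu$.*
2. *$\big|\|x\|_\pi-\|x\|_{\pi'}\big|\le\sqrt m\,\|\pi-\pi'\|\,\|x\|_\nu$.*
3. *If $x\in\mathcal T_\nu$, its orthogonal projection onto $\mathcal T_\pi$ has norm at least $\|x\|/\sqrt m$.*

The proofs for this section and the next are in Appx. A.

## 3 The Problem Formulation and the Critical Cap

At step $t\in[T]$, the mediator chooses rewards $u^n_{t,h}(s,\mathbf a)\in[0,U_{\max}]$ by a history-dependent strategy $\psi$. The agents then respond to the advantage $x_t=A^{\pi_t}_{|r+u_t}$.

**Definition 3.1 (Incentive Driven PMD).** Each agent has a proper, lower semicontinuous, $\mu$-strongly convex regularizer on its simplex. Let $\phi$ be the sum of these regularizers over all blocks, and let $\pi(\theta)=\arg\max_{z\in\Pi}\{\langle z,\theta\rangle-\phi(z)\}$. The agents play $\pi_t=\pi(\theta_t)$ and update $\theta_{t+1}=\theta_t+\alpha\widehat A_t$, where
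$$
\widehat A_t\in\mathcal T_{\pi_t},\qquad
\langle\mathbb E_t\widehat A_t,x_t\rangle\ge\lambda_{\min}\|x_t\|^2,\qquad
\|\widehat A_t\|\le\lambda_{\max}\|x_t\|.
$$
Here $\alpha,\lambda_{\min}>0$, and $\mathbb E_t$ conditions on the past and on $u_t$.

These are the "general incentive driven agents" of Huang et al. NPG is the case of the negative entropy, where $\mu=1$ and $\pi(\cdot)$ is the softmax. Our positive results allow the law of $\widehat A_t$ to depend on the whole history. With $\ell=\alpha\lambda_{\min}$ and $v_t=\alpha\widehat A_t$, the conditions read
$$
v_t\in\mathcal T_{\pi_t},\qquad \mathbb E_t\langle v_t,x_t\rangle\ge\ell\|x_t\|^2,\qquad \|v_t\|\le\kappa\ell\|x_t\|. \tag{2}
$$
In particular, the agents do not move when $x_t=0$.

By standard convex duality, the conjugate $\phi^*$ has the $1/\mu$-Lipschitz gradient $\pi(\cdot)$. Since $\pi(\cdot)$ ignores block constants,
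$$
\|\pi(\theta)-\pi(\theta')\|\le\|\theta-\theta'\|_\nu/\mu. \tag{3}
$$

**The Steering Objective.** The mediator knows $G$ and a goal function $\eta^{\rm goal}:\Pi\to[0,L]$ that is $L$-Lipschitz. Thus $L$ bounds both the range and the Lipschitz constant. Under dynamics $f$, the steering gap is
$$
\Delta_{\psi,T}(f)=\mathbb E\big[\max_\pi\eta^{\rm goal}(\pi)-\eta^{\rm goal}(\pi_{T+1})\big].
$$
For a model class $\mathcal F$, the set $\Psi^\varepsilon$ consists of the strategies whose gap is at most $\varepsilon$ for every $f\in\mathcal F$.

**Definition 3.2 (Critical Cap).** Let
$$
U(\pi)=\min\{\|u\|_\infty:u\ge0,\ A^\pi_{|r+u}=0\},\qquad U^\star(G)=\sup_{\pi\in\Pi}U(\pi).
$$
The *slack* is $\sigma=U_{\max}-U^\star(G)$.

So $U(\pi)$ is the smallest cap that makes every agent indifferent at $\pi$. It equals twice the distance from the rewards to the potential-based shaping rewards.

**Proposition 3.3.** *With $W$ ranging over functions $W_1,\dots,W_H:\mathcal S\to\mathbb R$ and $W_{H+1}=0$,*
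$$
U(\pi)=2\max_n\min_W\max_{h,s,a}\big|\bar r^n_h(s,a)+(\bar P^n_hW_{h+1})(s,a)-W_h(s)\big|\le1 .
$$
*In a normal-form game (one state, $H=1$), $U^\star(G)$ is the largest gain from a unilateral deviation:*
$$
U^\star(G)=\max_{n,\,a,\,a',\,\mathbf a^{-n}}\big[r^n(a,\mathbf a^{-n})-r^n(a',\mathbf a^{-n})\big].
$$

Positive slack lets the mediator prescribe any small advantage.

**Lemma 3.4.** *Let $\sigma>0$, $\pi\in\Pi$, and $x\in\mathcal T_\pi$ with $\|x\|\le\sigma/2$. Then some $u$ with entries in $[0,U_{\max}]$ satisfies $A^\pi_{|r+u}=x$.*

We say that the mediator *implements* $x$. Doing so takes one linear program.

## 4 Existence of Steering Strategies with Small Gap

We first settle which caps allow steering. We then bound the horizon from above for unknown dynamics and from below for known dynamics.

### 4.1 Existence in a Given Game: the Critical Cap is the Threshold

**Theorem 4.1.** *Let $G$ be any Markov game.*

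1. *Suppose $U_{\max}>U^\star(G)$, and let $\pi^*$ maximize $\eta^{\rm goal}$. For each $T$ there is a strategy, depending only on $G$, $U_{\max}$, $T$, $\pi^*$ and the current policy, with the following property. For every incentive driven PMD dynamics $f$ with $\phi(\pi^*)<\infty$, and every $\theta_1$, its gap is at most $CT^{-1/4}$ with $C$ independent of $T$. Hence, for every finite class of such dynamics and every $\varepsilon>0$, we have $\Psi^\varepsilon\ne\emptyset$ for all large $T$.*
2. *Suppose $U_{\max}<U^\star(G)$. For all $\alpha$ and $\lambda_{\min}<\lambda_{\max}$, there are a Markovian incentive driven NPG dynamics $f$, a goal function and an $\varepsilon>0$ such that $\Psi^\varepsilon=\emptyset$ for $\mathcal F=\{f\}$, every $T\ge1$ and every $\theta_1$.*

For NPG and Euclidean PMD, the condition $\phi(\pi^*)<\infty$ holds for every target. The models in part 1 may have different regularizers, and the mediator need not be able to tell them apart.

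The idea behind part 2 is that agents with a random learning rate can be placed accurately only where they can be made nearly indifferent. Both parts are proved in Appx. B.

### 4.2 Existence when the Dynamics are Unknown: the Optimal Horizon

For the fast rate, the mediator knows $\mu$ and observes $\theta_t$ up to block constants. The construction of Huang et al. also uses $\theta_t$. For NPG, this observation is just $\log\pi_t$. The following is our main result.

**Theorem 4.2.** *Let $\sigma>0$, $0<\varepsilon\le L$ and $M>0$. Let $\tilde\pi=\pi(\tilde\theta)$ satisfy $\eta^{\rm goal}(\tilde\pi)\ge\max\eta^{\rm goal}-\varepsilon/2$, and let $D>0$ satisfy $D\ge\|\theta_1-\tilde\theta\|_\nu$. Put*
$$
\Lambda=m\log\Big(1+\frac{20mD}{\mu}\Big)+9\log\frac{2L}{\varepsilon}.
$$
*Procedure 2 does not use $\alpha$, $\lambda_{\min}$ or $\lambda_{\max}$. It has steering gap at most $\varepsilon$ under every incentive driven dynamics with regularizer $\phi$ for which $\alpha\lambda_{\max}\le M$ and*
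$$
T\ge110\left(\frac{\sqrt m\,D}{\alpha\lambda_{\min}\,\sigma}+\kappa^2\Lambda\right). \tag{4}
$$

Condition (4) involves the parameters of the true dynamics only, and not the worst parameters in a model class. If no bound $M$ is available, one can take $M=e^T$. This only adds the requirement $T\ge\log(\alpha\lambda_{\max})$.

**NPG as a Special Case.** Let $J=NH|\mathcal S|$, and let $p>0$ be the smallest entry of $\pi_1$. For a maximizer $\pi^*$, take $\tilde\pi=(1-\zeta)\pi^*+\zeta\nu$ with $\zeta=\varepsilon/(2L\sqrt J)$. Then $\|\tilde\pi-\pi^*\|\le\varepsilon/(2L)$, and we may use
$$
D=\sqrt{mJ}\,\log\max\{1/p,\ m/\zeta\}.
$$
So under any fixed cap above $U^\star(G)$, a horizon of $O(\log(1/\varepsilon))$ suffices, even for deterministic targets. The total steering cost is at most $NHU_{\max}T$, so it is also $O(\log(1/\varepsilon))$.

### 4.3 Non-Existence when the Dynamics are Known: Matching Lower Bounds

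**Theorem 4.3.** *Fix $m\ge2$, $\kappa\ge2$, $\ell=\alpha\lambda_{\min}>0$, $U_0\in[0,1]$, $\sigma>0$, $D\ge4m$ and $0<\varepsilon\le L/(2m)$. For each item below there are a normal-form game with $U^\star(G)=U_0$ and a deterministic incentive driven dynamics $f$ with $\mu=1$. The goal is maximized at $\pi(0)=\nu$, and $\|\theta_1\|_\nu=D$. For $\mathcal F=\{f\}$ and $U_{\max}=U_0+\sigma$, the condition $\Psi^\varepsilon\ne\emptyset$ implies:*

1. *$T\ge\dfrac{\sqrt m\,D}{12\,\ell\sigma}$, where $f$ is NPG.*
2. *$T\ge(\kappa^2-1)\log\dfrac{DL}{2m\varepsilon}$, where $f$ is NPG.*
3. *$T\ge\dfrac{m(\kappa^2-1)}{32}\log\dfrac D2$, where $f$ is PMD, provided $m\ge64$.*
4. *$T\ge\dfrac{\kappa\sqrt m}{40}\log D$, where $f$ is NPG, provided $m\ge9$ and $\kappa\ge7$.*

*Items 2–4 hold even without a cap. The NPG dynamics are Markovian in $\pi_t$, and the PMD dynamics is Markovian in $\theta_t$.*

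The logarithm in item 2 is at least $\max\{\log(2L/\varepsilon),\log D\}$. Also, $\log(1+20mD)=O(\log D)$ in this range. Hence the largest of the bounds in items 1–3 matches (4) up to an absolute constant, with item 2 replacing item 3 when $m<64$. In the worst case, therefore, knowing the dynamics shortens the horizon by at most a constant factor. When $m$ is bounded, NPG instances alone give the match. The proof is in Appx. D.

**Remark 4.4 (The Horizon in (1)).** In item 4, take $\kappa=7$, $L=1$, $D=4m$ and $\varepsilon=1/(2m)$. The distance in (1) is then at most $\sqrt mD$, so (1) prescribes $O(\log m)$ steps. However, $\Omega(\sqrt m\log m)$ steps are necessary under any cap.

The proof of (1) treats the advantage as a multiple of $\tilde\theta-\theta_t$. The advantage is in fact a multiple of $C_{\pi_t}(\tilde\theta-\theta_t)$, and this centering can change norms by a factor of order $\sqrt m$. The qualitative existence statement of Huang et al. remains true, by Theorem 4.1.

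## 5 Constructing the Steering Strategy

### 5.1 A Descent Routine under the Cap

The routine takes a seminorm $|\cdot|$ induced by a positive semidefinite form $(\cdot,\cdot)$, a number $\beta\ge1$, and radii $0<\rho\le R$. We require
$$
|x|\le\|x\|_{\pi(\theta)}\le\sqrt\beta\,|x|\qquad\text{for all }x,\text{ whenever }|\theta-\tilde\theta|\le5R. \tag{5}
$$
It decreases the following potential of the distance $d=|\theta-\tilde\theta|$:
$$
\Phi(d)=\beta\log d+\Lambda d/R.
$$
The logarithmic term gives geometric convergence. The linear term keeps the payments under the cap, and it makes leaving the region in (5) unlikely.

The mediator can recover $v_t=C_{\pi_t}(\theta_{t+1}-\theta_t)$. It therefore observes the response size $b_t=\|v_t\|/\|x_t\|$ whenever $x_t\ne0$.

> **Procedure 1: Descend$(|\cdot|,\beta,R,\rho)$, given $K$, $\Lambda$ and a scale estimate $B$**
>
> Set $B_1=B$ and $\bar\gamma=\sigma\Lambda/(2\sqrt\beta R)$. Number the next $K$ steps $t=1,\dots,K$. At each of them:
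>
> 1. Let $e_t=\theta_t-\tilde\theta$ and $d_t=|e_t|$. If $d_t\le\rho$ or $d_t>5R$, implement $0$ for the rest of the call.
> 2. Otherwise, let $q_t\in\mathcal T_{\pi_t}$ satisfy $\langle q_t,v\rangle=(e_t,v)/d_t$ for all $v\in\mathcal T_{\pi_t}$.
> 3. Set $\gamma_t=\min\{\bar\gamma,\ \sqrt{\Lambda/K}/B_t\}$, with $1/0=\infty$. Implement $x_t=-\dfrac{\gamma_t\,q_t}{\Phi'(d_t)\|q_t\|^2}$.
> 4. Set $B_{t+1}=\max\{B_t,b_t\}$.

**Lemma 5.1.** *Under (5), Procedure 1 always has $\|x_t\|\le\sigma/2$. Suppose in addition that $d_1\le R$, that $\ell/2\le B\le\kappa\ell$, and that*
$$
\Lambda\ge\max\Big\{1,\ \beta\log\frac R\rho\Big\},\qquad K\ge\max\Big\{36\kappa^2\Lambda,\ \frac{12\sqrt\beta R}{\ell\sigma}\Big\}.
$$
*Then $d_{K+1}\le\rho$ with probability at least $1-e^{-\Lambda}$, conditionally on the history before the call.*

### 5.2 Probing, Global Descent and Local Descent

The full strategy first measures how strongly the agents respond. It then descends in a norm that is valid everywhere but costs a factor $m$. Once the policy is near $\tilde\pi$, it switches to a norm that costs only a constant.

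> **Procedure 2: The Steering Strategy**
>
> Set $K=\lfloor T/3\rfloor$, $\rho_1=\min\{2D,\ \mu/(10m)\}$, $R_2=\sqrt m\rho_1/2$ and $\rho_2=\min\{R_2,\ \mu\varepsilon/(8L)\}$.
>
> 1. *Probing.* For $K$ steps, implement any $x_t\in\mathcal T_{\pi_t}$ of norm $\min\{\sigma/2,\ D/(KM)\}$. Let $B$ be the largest $b_t$ observed.
> 2. *Global descent.* Run Descend$(\|\cdot\|_\nu,\ m,\ 2D,\ \rho_1)$.
> 3. *Local descent.* Run Descend$(\tfrac12\|\cdot\|_{\tilde\pi},\ 9,\ R_2,\ \rho_2)$.
> 4. Implement $0$ in any remaining steps.

The exploration phase of Huang et al. identifies the model. The probing phase here estimates a single number, and only to within a factor $2\kappa$. Lemma 5.1 and Theorem 4.2 are proved in Appx. C.

## 6 Conclusion

For incentive driven agents, the reward cap needed for steering is determined by the game alone. Above that cap, the minimax horizon is attained without learning the agents' model.

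Several questions remain. Theorem 4.1 does not decide the case $U_{\max}=U^\star(G)$, and its negative part requires $\kappa>1$. The horizon is optimal in the worst case over games and regularizers, so particular instances may be easier. For NPG with many actions, our bounds on the coefficient of $\log D$ are of order $\kappa^2+\kappa\sqrt m$ and $\kappa^2m$, and they do not match. Finally, our strategies use exact knowledge of the game and exact observation of the agents' iterates, as does the construction of Huang et al.

## A Missing Proofs in Sections 2 and 3

**Proof of Lemma 2.1.** The map $C_\nu$ is an orthogonal projection, so $\|x\|_\nu\le\|x\|$. For the other claims in parts 1 and 2, we may assume $x\in\mathcal T_\nu$. In a block with $m_i$ actions,
$$
\|(C_\pi x)_i\|^2=\|x_i\|^2+m_i\langle\pi_i-\nu_i,x_i\rangle^2,\qquad \|\pi_i-\nu_i\|^2\le1-1/m_i .
$$
This gives part 1. Next, $\|(C_\pi x-C_{\pi'}x)_i\|\le\sqrt m\|\pi_i-\pi_i'\|\|x_i\|$. Summing squares and using the triangle inequality gives part 2.

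For part 3, let $g$ be the projection. Since $x$ is orthogonal to block constants,
$$
\|x\|^2=\langle x,C_\pi x\rangle=\langle g,C_\pi x\rangle\le\sqrt m\,\|g\|\|x\|.\qquad\square
$$

**Proof of Proposition 3.3.** The advantages of agent $n$ depend on $u$ only through the average $\bar u^n$ of $u^n$ over the other agents' actions. As $u^n$ ranges over $[0,U]$-valued rewards, $\bar u^n$ ranges over all $[0,U]$-valued functions of $(h,s,a)$.

Let $\mathcal W^n$ be the linear space of functions $W_h(s)-(\bar P^n_hW_{h+1})(s,a)$. The advantages of agent $n$ vanish if and only if $\bar r^n+\bar u^n\in\mathcal W^n$. For "only if", take $W$ to be the value function. For "if", backward induction gives $Q_h(s,a)=W_h(s)$.

The choice $W_h=c(H-h+1)$ shows that $\mathcal W^n$ contains every constant $c$. So a suitable $\bar u^n$ with values in $[0,U]$ exists if and only if $\operatorname{dist}_\infty(\bar r^n,\mathcal W^n)\le U/2$. This is the stated formula. Comparing $\bar r^n$ with the constant $1/2$ gives $U(\pi)\le1$.

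In a normal-form game, the formula reads $\max_{n,a,a'}[\bar r^n(a)-\bar r^n(a')]$. This is maximized by pure actions of the other agents. $\square$

**Proof of Lemma 3.4.** Let $u^0$ attain $U(\pi)$, and set
$$
u^n_h(s,\mathbf a)=u^{0,n}_h(s,\mathbf a)+x^n_h(s,a^n)+\sigma/2 .
$$
These entries lie in $[0,U^\star(G)+\sigma]$. The reward $r+u^0$ and the constant reward $\sigma/2$ both have zero advantage. Since $x\in\mathcal T_\pi$, backward induction shows that the reward $x$ has $V=0$ and $Q=x$. The claim follows by linearity. $\square$

## B Missing Proofs for the Threshold

**Proof of Theorem 4.1, Part 1.** We push the agents in the direction $\pi^*-\pi_t$, as Widmer et al. (2025) do with densities. Progress is measured by the Fenchel coupling of Mertikopoulos and Sandholm (2016),
$$
Y_t=\phi(\pi^*)+\phi^*(\theta_t)-\langle\theta_t,\pi^*\rangle\ge0 .
$$
Let $\rho=T^{-1/4}$, $\omega=\sigma/(2\sqrt T)$ and $E_t=\{\|\pi_t-\pi^*\|>\rho\}$. Let $g_t$ be the orthogonal projection of $\pi^*-\pi_t$ onto $\mathcal T_{\pi_t}$. On $E_t$, Lemma 2.1 gives $\|g_t\|\ge\rho/\sqrt m$, and we implement $x_t=\omega g_t/\|g_t\|$. Off $E_t$ we implement $0$, so $E_{t+1}\subseteq E_t$.

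Smoothness of $\phi^*$ and $v_t\in\mathcal T_{\pi_t}$ give $Y_{t+1}\le Y_t-\langle g_t,v_t\rangle+\|v_t\|^2/(2\mu)$. By (2),
$$
\mathbb EY_{t+1}\le\mathbb EY_t-\frac{\ell\omega\rho}{\sqrt m}\Pr(E_t)+\frac{\kappa^2\ell^2\omega^2}{2\mu}.
$$
Summing over $t$ and using $\Pr(E_t)\ge\Pr(E_{T+1})$, we obtain
$$
\Pr(E_{T+1})\le\frac{2\sqrt m}{\ell\sigma}\Big(Y_1+\frac{\kappa^2\ell^2\sigma^2}{8\mu}\Big)T^{-1/4}.
$$
The gap is at most $L\rho+L\Pr(E_{T+1})$. $\square$

**Proof of Theorem 4.1, Part 2.** Consider the pairs $(\pi,u)$ with $0\le u\le U_{\max}$ and $A^\pi_{|r+u}=0$. They form a compact set, so its projection $\{\pi:U(\pi)\le U_{\max}\}$ is closed. The complement is open and nonempty, so it contains a fully mixed policy $\pi^*$.

Let $\eta^{\rm goal}(\pi)=L\max\{0,1-\|\pi-\pi^*\|\}$. Let $f$ be NPG with $\widehat A_t=\xi_tx_t$, where the $\xi_t$ are independent and uniform on $\{\lambda_{\min},\lambda_{\max}\}$. This satisfies Definition 3.1.

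Let $\varepsilon_0$ be the infimum of the expected gap after one step, over all fully mixed $\pi$ and all admissible $u$. Conditioning on the last step shows that every strategy has gap at least $\varepsilon_0$. It remains to prove that $\varepsilon_0>0$.

Suppose that $\varepsilon_0=0$. Then there are pairs $(\pi^k,u^k)$, with advantages $x^k$, for which both possible successors converge to $\pi^*$. As $\pi^*$ is fully mixed,
$$
\|\log\pi^k+\alpha\lambda x^k-\log\pi^*\|_\nu\to0\qquad\text{for both }\lambda\in\{\lambda_{\min},\lambda_{\max}\}.
$$
Subtracting gives $\|x^k\|_\nu\to0$. Hence $\pi^k\to\pi^*$, and $\|x^k\|=\|x^k\|_{\pi^k}\to0$ by Lemma 2.1. Any limit point $u$ of $(u^k)$ is admissible and satisfies $A^{\pi^*}_{|r+u}=0$. This contradicts $U(\pi^*)>U_{\max}$. Take $\varepsilon=\varepsilon_0/2$. $\square$

## C Missing Proofs for Existence when the Dynamics are Unknown

**Proof of Lemma 5.1.** Call a step *active* if $\rho<d_t\le5R$. Implementing $0$ leaves $\theta_t$ unchanged. So the active steps are $1,\dots,k$ for some random $0\le k\le K$, and $d_{K+1}=d_{k+1}$.

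*Step 1: the cap.* By (5), $|\cdot|$ vanishes on block constants. At an active step we therefore have $\langle q_t,C_{\pi_t}e_t\rangle=d_t$, and so $\|q_t\|\ge d_t/\|e_t\|_{\pi_t}\ge\beta^{-1/2}$. Since $\Phi'\ge\Lambda/R$,
$$
0<\|x_t\|\le\frac{\gamma_t\sqrt\beta}{\Phi'(d_t)}\le\frac{\bar\gamma\sqrt\beta R}{\Lambda}=\frac\sigma2 . \tag{6}
$$

*Step 2: one active step.* Let $c_t=\langle v_t,x_t\rangle/\|x_t\|^2$. By (2), $|c_t|\le b_t\le\kappa\ell$ and $\mathbb E_tc_t\ge\ell$. Since $|v_t|\le\|v_t\|_{\pi_t}=\|v_t\|$,
$$
d_{t+1}\le\frac{d_t^2+d_{t+1}^2}{2d_t}\le d_t+\langle q_t,v_t\rangle+\frac{\|v_t\|^2}{2d_t}.
$$
The definition of $x_t$ gives $\Phi'(d_t)q_t=-\gamma_tx_t/\|x_t\|^2$. The function $\Phi$ is concave and increasing, with $\Phi(0)=-\infty$ and $d\,\Phi'(d)\ge\beta$. Using (6),
$$
\Phi(d_{t+1})-\Phi(d_t)\le-\gamma_tc_t+\frac{\beta\gamma_t^2b_t^2}{2d_t\Phi'(d_t)}\le-\gamma_tc_t+\frac12\gamma_t^2b_t^2 . \tag{7}
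$$

*Step 3: the quadratic terms.* Every $B_t$ lies in $[\ell/2,\kappa\ell]$. The numbers $y_t=(B_{t+1}/B_t)^2$ are at least $1$, and their product is at most $4\kappa^2$. Hence $\sum_{t\le k}(y_t-1)\le4\kappa^2\le K$. On every sample path,
$$
\sum_{t\le k}\gamma_t^2b_t^2\le\frac\Lambda K\sum_{t\le k}y_t\le2\Lambda . \tag{8}
$$

*Step 4: the linear terms.* We have
$$
|\gamma_tc_t|\le2\kappa\sqrt{\Lambda/K}\le\frac13,\qquad
\gamma_t\ge\underline\gamma:=\min\Big\{\bar\gamma,\ \frac{\sqrt{\Lambda/K}}{\kappa\ell}\Big\}.
$$
Define
$$
Z=\prod_{t\le k}(1-\gamma_tc_t)\,e^{\ell\underline\gamma}.
$$
Both $\gamma_t$ and whether step $t$ is active are determined before the agents move. Each factor is positive and has conditional mean at most $(1-\ell\underline\gamma)e^{\ell\underline\gamma}\le1$. Thus $\mathbb EZ\le1$. By Markov's inequality, $\log Z\le\Lambda$ with probability at least $1-e^{-\Lambda}$.

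On this event, we combine (7) and (8) with the inequality $-y\le\log(1-y)+y^2$, valid for $|y|\le1/2$. Since $d_1\le R$,
$$
\Phi(d_{k+1})-\Phi(R)\le\log Z-k\ell\underline\gamma+\frac32\sum_{t\le k}\gamma_t^2b_t^2\le4\Lambda-k\ell\underline\gamma . \tag{9}
$$

*Step 5: conclusion.* If $d_{k+1}>5R$, the left side of (9) exceeds $4\Lambda$, which is impossible.

Suppose instead that $\rho<d_{k+1}\le5R$. Then $k=K$, and the left side of (9) exceeds $-\beta\log(R/\rho)-\Lambda\ge-2\Lambda$. This forces $K\ell\underline\gamma<6\Lambda$. But the assumption on $K$ gives
$$
K\ell\underline\gamma=\min\Big\{\frac{K\ell\sigma\Lambda}{2\sqrt\beta R},\ \frac{\sqrt{K\Lambda}}{\kappa}\Big\}\ge6\Lambda .
$$
Hence $d_{k+1}\le\rho$. $\square$

**Proof of Theorem 4.2.** Let $X=\sqrt mD/(\ell\sigma)+\kappa^2\Lambda$. We have $X\ge\Lambda\ge1$, so (4) gives $K\ge(110X-2)/3\ge36X$.

*Probing.* Each step has $\|v_t\|_\nu\le M\|x_t\|\le D/K$. So this phase ends with $\|\theta-\tilde\theta\|_\nu\le2D$. By (2), $\mathbb E_tb_t\ge\ell$ and $b_t\le\kappa\ell$. It follows that $b_t\ge\ell/2$ with conditional probability at least $1/(2\kappa)$. Thus $B\in[\ell/2,\kappa\ell]$, except with probability at most $e^{-K/(2\kappa)}\le e^{-\Lambda}$.

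*Global descent.* By Lemma 2.1, condition (5) holds everywhere with $\beta=m$. Moreover,
$$
m\log(2D/\rho_1)\le\Lambda,\qquad 12\sqrt m\cdot2D/(\ell\sigma)\le K .
$$
Suppose that probing succeeded. By Lemma 5.1, this phase ends with $\|\theta-\tilde\theta\|_\nu\le\rho_1$, except with probability $e^{-\Lambda}$.

*Local descent.* Let $|\cdot|=\frac12\|\cdot\|_{\tilde\pi}$. We first check (5). If $|\theta-\tilde\theta|\le5R_2$, then
$$
\|\theta-\tilde\theta\|_\nu\le10R_2=5\sqrt m\rho_1\le\frac{\mu}{2\sqrt m}.
$$
By (3), $\|\pi(\theta)-\tilde\pi\|\le1/(2\sqrt m)$. Lemma 2.1 then gives $\big|\|x\|_{\pi(\theta)}-\|x\|_{\tilde\pi}\big|\le\frac12\|x\|_{\tilde\pi}$. That is, $|x|\le\|x\|_{\pi(\theta)}\le3|x|$, which is (5) with $\beta=9$.

If the earlier phases succeeded, this phase starts with $|\theta-\tilde\theta|\le\sqrt m\rho_1/2=R_2$. Since $R_2\le\mu/20$ and $R_2\le\sqrt mD$,
$$
9\log(R_2/\rho_2)\le9\log(L/\varepsilon)\le\Lambda,\qquad 36R_2/(\ell\sigma)\le K .
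$$
By Lemma 5.1 and (3), the phase ends with $\|\pi-\tilde\pi\|\le2\rho_2/\mu\le\varepsilon/(4L)$, except with probability $e^{-\Lambda}$. The policy does not change afterwards.

Condition (5) holds in both calls whether or not earlier phases succeed, so all payments respect the cap. Finally,
$$
\Delta_{\psi,T}(f)\le\frac\varepsilon2+\frac\varepsilon4+3Le^{-\Lambda}\le\frac{3\varepsilon}4+3L\Big(\frac{\varepsilon}{2L}\Big)^9\le\varepsilon.\qquad\square
$$

## D Missing Proofs for Non-Existence when the Dynamics are Known

**Common Setup.** We write $x(j)$ for the coordinate of action $j$, and $\mathbf e_j$ for the corresponding basis vector. There is one agent with $m$ actions. Action $1$ has reward $U_0$, and the others have reward $0$. For item 2 only, we add a second agent with $m$ actions and zero rewards. By Proposition 3.3, $U^\star(G)=U_0$.

The goal is $\eta^{\rm goal}(\pi)=L\max\{0,1-\|\pi-\nu\|\}$. The first agent starts at the dual variable $D(1-1/m)^{-1/2}\mathbf e_1$. The second, if present, starts at $0$. Thus $\|\theta_1\|_\nu=D$.

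In each item we define a response $v$ as a function of the current state and the advantage $x$, satisfying
$$
v\in\mathcal T_\pi,\qquad\langle v,x\rangle\ge\ell\|x\|^2,\qquad\|v\|\le\kappa\ell\|x\| .
$$
Where there is a choice, we fix a measurable selection. These conditions hold in particular for
$$
v=\ell x+w,\qquad w\in\mathcal T_\pi,\quad w\perp x,\quad\|w\|=\sqrt{\kappa^2-1}\,\ell\|x\| . \tag{10}
$$
Such sideways moves exploit the curvature of a potential, as in the game of Kohn and Serfaty (2006).

Our estimates hold for every sequence of steering rewards. If a strategy has gap at most $\varepsilon$, then some realization has
$$
\|\pi_{T+1}-\nu\|\le\varepsilon/L\le1/(2m). \tag{11}
$$
We fix such a realization. All its terminal probabilities lie in $[\frac1{2m},\frac3{2m}]$.

For one NPG agent we use the convex function
$$
F(\theta)=\log\sum_je^{\theta(j)}-\langle\nu,\theta\rangle=\frac1m\sum_j\log\frac1{\pi(j)} .
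$$
Its gradient is $\pi-\nu$. For $v\in\mathcal T_\pi$ we therefore have
$$
F(\theta+v)\ge F(\theta)-\|v\|/\sqrt m . \tag{12}
$$
Also, $F(\theta_1)\ge D\sqrt{1-1/m}\ge D/\sqrt2$ and $F(\theta_{T+1})\le\log(2m)$.

**Proof of Theorem 4.3, Item 1.** The cap forces $x(j)-x(1)\le\sigma$ for all $j\ne1$. Define
$$
\Gamma(\theta)=\max_{j\ne1}\,[\theta(1)-\theta(j)]+\frac{\sqrt m}4F(\theta),
$$
and let $j$ attain the maximum. By (12),
$$
\Gamma(\theta+v)-\Gamma(\theta)\ge v(1)-v(j)-\|v\|/4 .
$$
If $\|x\|\le2\sigma$, take $v=\ell x$. Then $\Gamma$ drops by at most $\frac32\ell\sigma$.

If $\|x\|>2\sigma$, let $p$ be the orthogonal projection of $\mathbf e_1-\mathbf e_j$ onto $\mathcal T_\pi$. It satisfies
$$
\|p\|^2=2-\frac{(\pi(1)-\pi(j))^2}{\|\pi\|^2}\ge1,\qquad\langle p,x\rangle=x(1)-x(j)\ge-\sigma .
$$
Put $p'=p+\max\{0,-\langle p,x\rangle\}\,x/\|x\|^2$. Then $\langle p',x\rangle\ge0$ and $\langle p,p'\rangle=\|p'\|^2\ge3/4$. Take $v=\ell x+\ell\|x\|\,p'/\|p'\|$. This response is admissible because $\|v\|\le2\ell\|x\|$. It gives
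$$
v(1)-v(j)-\frac{\|v\|}4\ge-\ell\sigma+\Big(\frac{\sqrt3}2-\frac12\Big)\ell\|x\|\ge-\ell\sigma .
$$

So $\Gamma$ drops by at most $\frac32\ell\sigma$ in every step. Its first term starts at $D$ or more and ends at $\log3$ or less. Since $\log(2m)\le2m/e\le D/(2e)$, the total drop is at least
$$
\frac{\sqrt m}4\Big(\frac D{\sqrt2}-\log(2m)\Big)\ge\frac{\sqrt mD}8 .
$$
Hence $T\ge\sqrt mD/(12\ell\sigma)$. $\square$

**Proof of Item 2.** Consider the vectors in $\mathcal T_\pi$ supported on the first two actions of each agent. They form a two-dimensional space, so one of them satisfies the conditions on $w$ in (10). In each block, the product of the two entries of $w$ is nonpositive. Therefore $\|w\|_\nu^2\ge(1-1/m)\|w\|^2\ge\|w\|^2/2$.

Choose the sign of $w$ so that $\langle C_\nu(\theta+\ell x),C_\nu w\rangle\ge0$. Let $d=\|\theta\|_\nu$ and $y=\ell\|x\|_\nu$. Minimizing over $y$ in the last step,
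$$
\|\theta+v\|_\nu^2\ge(d-y)^2+\frac{\kappa^2-1}2\,y^2\ge\frac{\kappa^2-1}{\kappa^2+1}\,d^2 .
$$
So $\log\|\theta\|_\nu$ drops by at most $1/(\kappa^2-1)$ in each step. By (11),
$$
\|\theta_{T+1}\|_\nu\le\|\log\pi_{T+1}-\log\nu\|\le2m\varepsilon/L ,
$$
and the bound follows. $\square$

**Proof of Item 3.** Use the regularizer
$$
\phi(z)=-\sqrt{1/64-\|z-\nu\|^2},
$$
with $\phi=+\infty$ outside the ball of radius $1/8$ around $\nu$. It is $8$-strongly convex, and hence $1$-strongly convex. It is also essentially smooth, as Huang et al. require. Define
$$
\Gamma(\theta)=\max_{z\in\Delta([m])}\{\langle z-\nu,\theta\rangle-\phi(z)\}\ge1/8 .
$$
The maximum is attained at $\pi=\pi(\theta)$, and $\|\pi\|^2\le1/m+1/64\le1/32$.

*The response.* Consider the polytope of vectors $y$ with $|y(j)|\le\pi(j)$ for all $j$ and $y\perp\mathbf 1,\pi,\theta,x$. At a vertex, all but at most four coordinates satisfy $|y(j)|=\pi(j)$. Any four coordinates of $\pi$ sum to at most $2\|\pi\|$. So a vertex has
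$$
\|y\|_1\ge1-2/\sqrt{32}>1/\sqrt3,\qquad\text{and hence}\qquad\|y\|\ge1/\sqrt{3m}.
$$
Since $\kappa\ge2$, we can shrink it to a point $y$ of the polytope with $\|y\|=\delta:=(m(\kappa^2-1))^{-1/2}$. Use (10) with $w$ a nonnegative multiple of $y$. Then
$$
\langle y,v\rangle=\ell\|x\|/\sqrt m\ge\ell\langle\nu,x\rangle=\langle\nu,v\rangle . \tag{13}
$$

*One step.* Let $c=(1+64\delta^2)^{-1/2}$ and $z=\nu+c(\pi+y-\nu)$. This point lies in the simplex, because $\nu$ and $\pi+y$ do. Since $y\perp\pi-\nu$,
$$
\tfrac1{64}-\|z-\nu\|^2=c^2\big(\tfrac1{64}-\|\pi-\nu\|^2\big),
$$
so $\phi(z)=c\,\phi(\pi)$. Using $y\perp\theta$, $v\perp\pi$ and (13),
$$
\Gamma(\theta+v)\ge c\,\big[\langle\pi+y-\nu,\theta+v\rangle-\phi(\pi)\big]=c\,\big[\Gamma(\theta)+\langle y-\nu,v\rangle\big]\ge c\,\Gamma(\theta).
$$
Thus $\log\Gamma$ drops by at most $32\delta^2$ in each step.

*The endpoints.* The point $z=\nu+(\mathbf e_1-\nu)/(8\|\mathbf e_1-\nu\|)$ shows that $\Gamma(\theta_1)\ge D/8$. By (11), $\pi_{T+1}$ is fully mixed and lies within $1/128$ of $\nu$. So $\theta_{T+1}$ equals $\nabla\phi(\pi_{T+1})$ up to a constant vector, and
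$$
\Gamma(\theta_{T+1})=\frac{1/64}{\sqrt{1/64-\|\pi_{T+1}-\nu\|^2}}\le\frac14 .
$$
Hence $32\delta^2T\ge\log(D/2)$. $\square$

**Proof of Item 4.** Write $F=F(\theta)$ and $y=\ell\|x\|$. If $y\le10F/\kappa$, take $v=\ell x$. By (12),
$$
F(\theta+v)\ge\Big(1-\frac{10}{\kappa\sqrt m}\Big)F . \tag{14}
$$

Now suppose $y>10F/\kappa$. By Markov's inequality, at least $m/2\ge4$ actions satisfy $\log(1/\pi(j))\le2F$. Choose $w$ in (10) supported on four of them and orthogonal to $\mathbf 1$, $\pi$ and $x$. Choose its sign so that $w(j)\ge\|w\|/2$ for one of these actions $j$. Then
$$
\begin{aligned}
F(\theta+v)-F&=\log\sum_{j'}\pi(j')e^{v(j')}-\langle\nu,v\rangle\\
&\ge-2F+w(j)-2y\\
&\ge-2F+\Big(\frac{\sqrt{\kappa^2-1}}2-2\Big)y\ \ge\ -2F+\frac{\kappa y}5\ \ge\ 0,
\end{aligned}
$$
where we used $\kappa\ge7$. So (14) holds in both cases.

Since $10/(\kappa\sqrt m)\le1/2$, the quantity $\log F$ drops by at most $20/(\kappa\sqrt m)$ in each step. Finally, $\sqrt2\log(2m)\le2\sqrt m\le\sqrt D$, so $F(\theta_1)/F(\theta_{T+1})\ge\sqrt D$. Hence $T\ge\frac{\kappa\sqrt m}{40}\log D$. $\square$
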